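\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\ones}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Nr}{Nr}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Counting Lattice-Free Orbit Polytopes}
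\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A core point of a permutation group is an integral vector whose orbit polytope
has no integral points besides its vertices. For a transitive group with
infinitely many core points up to translation, we ask how many of them lie
within distance $R$ of the fixed line. We answer this for every regular group.
In degree $n$ the number has exact order $R^{n-1-\delta}(\log R)^\beta$, where
the integers $\delta$ and $\beta$ are read off from the rational representations
that have a trivial composition factor modulo some prime. An upper bound of the
same shape holds for all transitive groups. For solvable regular groups, and in
particular for cyclic ones, we prove the asymptotic formula
$cR^{n-q}(\log R)^{\lfloor q/2\rfloor-1}$, where $q$ is the least prime dividing
the order of the abelianization.
\end{abstract}

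\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let a transitive group $\Gamma\le\mathcal S_n$, $n\ge2$, permute the coordinates
of $\R^n$. A vector $z\in\Z^n$ is a \emph{core point} if
$\conv(\Gamma z)\cap\Z^n=\Gamma z$. Its orbit polytope is then called
\emph{lattice-free}, or empty. The notion comes from integer optimization
\cite{BHJ,HRS13}: an invariant convex set that meets $\Z^n$ contains a core
point, so the core points are what remains to be searched once the symmetry has
been used. Adding the all-ones vector $\ones$ to a core point gives another one,
and we identify such translates.

Herr, Rehn and Sch\"urmann \cite{HRS} studied whether the number of core points
is finite. They showed that it is for $2$-homogeneous groups, and that it is not
for imprimitive groups or for groups with an irrational invariant subspace. Two
of their examples suggest that the infinite sets differ greatly in size. For the
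cyclic group $\mathcal C_4$, the vector $(1+x,y,-x,-y)$ is a core point exactly
if $\gcd(2x+1,2y)=1$, so core points fill a positive proportion of a lattice
plane. For $\mathcal C_5$ their core points have Fibonacci numbers as
coordinates and grow exponentially. This leads us to ask how fast the function
\[
 N_\Gamma(R)=\#\{z\text{ core point}:\ 0\le\langle z,\ones\rangle<n,\
 \dist(z,\R\ones)\le R\}
\]
grows. Counting all integral points in this way would give the order $R^{n-1}$.

We settle the question for all \emph{regular} groups, that is, for an arbitrary
finite group acting on itself by multiplication. The answer is
\begin{equation}\label{eq:main}
 N_\Gamma(R)\asymp R^{\,n-1-\delta}(\log R)^{\beta}
\end{equation}
with explicit integers $\delta\ge1$ and $\beta\ge0$
(Definition~\ref{def:exponents}). They come from modular representation theory.
Apart from a correction for Schur indices, $\delta$ is the least dimension of a
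non-trivial irreducible rational representation that has a trivial composition
factor modulo some prime. Table~\ref{tab:growth} lists some values.

\begin{table}[htb]
\caption{Growth of the number of core points for regular groups}
\label{tab:growth}
\begin{tabular}{lrrrl}
\toprule
$\Gamma$ & $n$ & $\delta$ & $\beta$ & order of $N_\Gamma(R)$\\
\midrule
$\mathcal C_4$ & 4 & 1 & 0 & $R^2$\\
$\mathcal C_5$ & 5 & 4 & 1 & $\log R$\\
$\mathcal C_{35}$ & 35 & 4 & 1 & $R^{30}\log R$\\
$\mathcal A_5$ & 60 & 4 & 1 & $R^{55}\log R$\\
$\mathcal S_5$ & 120 & 1 & 0 & $R^{118}$\\
$\mathrm{PSL}(2,7)$ & 168 & 6 & 1 & $R^{161}\log R$\\
$W(E_7)'$ & 1\,451\,520 & 7 & 1 & $R^{n-8}\log R$\\
$W(E_8)'$ & 348\,364\,800 & 28 & 1 & $R^{n-29}\log R$\\
\bottomrule
\end{tabular}
\end{table}

We have not found this counting problem in the literature, but earlier results
bear on it. Core points lie near proper invariant subspaces
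\cite[Theorem~9]{HRS}, and further necessary conditions for cyclic groups are
given in \cite{SBB}. For imprimitive groups the construction in \cite{HRS}
yields $N_\Gamma(R)\gg R$. Closest to our work is that of Ladisch and
Sch\"urmann \cite{LS}. They produce core points by applying integral matrices
that normalize $\Gamma$, and they prove that in prime degree finitely many core
points generate all others in this way. Combined with Dirichlet's unit theorem,
this gives \eqref{eq:main} for cyclic groups of prime order. For cyclic groups
in general, the full-dimensional polytopes that we count are the empty circulant
simplices. Doolittle, Katth\"an, Nill and Santos \cite{DKNS} found among these
some of the first empty simplices whose width exceeds their dimension.

The sections build on each other as follows. Section~\ref{sec:basic} moves the
problem to the group ring and defines the exponents. In
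Section~\ref{sec:divide} we replace closeness to a subspace by an arithmetic
condition: some Wedderburn component of a core point divides one of finitely
many fixed elements. Counting these divisors in Section~\ref{sec:upper} gives an
upper bound for every transitive group (Theorem~\ref{thm:upper}). In
Section~\ref{sec:lower} we construct enough core points to match it for regular
groups (Theorem~\ref{thm:main}). For non-regular groups the bound need not be
attained (Remark~\ref{rem:nonregular}). Finally, in Section~\ref{sec:solvable}
we sharpen \eqref{eq:main} to an asymptotic formula for solvable groups
(Theorem~\ref{thm:solvable}). For instance,
$N_{\mathcal C_4}(R)\sim\frac{16}{\pi}R^2$.

\section{Basic definitions and linked components}\label{sec:basic}

We write $X\ll Y$ if $X\le CY$ for large values of the parameter ($R$ or $T$),
and $X\asymp Y$ if also $Y\ll X$. Constants may depend on $\Gamma$ and on data
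declared to be fixed. The Euclidean norm is $\norm{\cdot}$.

\subsection{Group rings}

For the regular action we identify $\Z^n$ with the group ring $\Z\Gamma$, on
which $\Gamma$ acts from the left. Then $\ones=\sum_\gamma\gamma$, while $1$
denotes the identity element. The coordinate sum $\eps$ is a ring homomorphism.
The orbit polytope of $z$ consists of the products $\lambda z$, where
$\lambda\in\R\Gamma$ has non-negative coefficients and $\eps(\lambda)=1$. Right
multiplication by a unit of $\Z\Gamma$ preserves the lattice and commutes with
$\Gamma$, so it preserves core points (cf.\ \cite[Lemma~2.4]{LS}).

The algebra $\Q\Gamma$ is the orthogonal sum of $\Q\ones$ and further simple
algebras, which we call its \emph{components}. For a component $A$, let $z_A$ be
the projection of $z$ to $A$ and let $\Lambda_A$ be the projection of
$\Z\Gamma$, an order in $A$. We have
\[
 A\cong M_m(D),\qquad A_\R:=A\otimes\R\cong M_\ell(F)^r
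\]
with a division algebra $D$, with $F\in\{\R,\C,\mathbb H\}$, and with
$m\le\ell$. Here $r$ is the number of infinite places of the center of $A$. The
$r$ factors are isomorphic because Galois conjugate characters share their
degree and their Frobenius--Schur indicator. Let $S=D^m$ be the simple
$A$-module, put $f=\dim_\R F$, and define
\[
 d(A)=r\ell f=\frac{\dim A}{\ell},\qquad
 b(A)=\begin{cases} r&\text{if } m=\ell\ge2,\\ r-1&\text{otherwise.}\end{cases}
\]
If $\chi$ is an irreducible character belonging to $A$, then $d(A)$ equals
$\chi(1)[\Q(\chi):\Q]$, doubled if $\chi$ is quaternionic. If $m=\ell$, as
happens whenever the Schur index of $\chi$ is one, then $d(A)=\dim_\Q S$.

\subsection{Linked components}

Only some components influence the growth. A \emph{$\Gamma$-lattice} in $S$ is
a $\Gamma$-invariant lattice of full rank.

\begin{lemma}\label{lem:linked}
The following are equivalent for a component $A$ with simple module $S$.
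\begin{enumerate}
\item For some $\Gamma$-lattice $L\subset S$ and some prime $p$, the module
 $L/pL$ has a trivial composition factor.
\item There are a $\Gamma$-lattice $L\subset S$ and $a\in S\setminus L$ with
 $\Gamma a\subseteq a+L$.
\item No $\mu\in\Z\Gamma$ satisfies $\eps(\mu)=1$ and $\mu_A=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $L'/L''$ is a trivial composition factor as in (i), then $L''$ and any
$a\in L'\setminus L''$ satisfy (ii). Under (ii), $\eps(\mu)=1$ implies
$\mu a\in a+L$, so $\mu a\neq0$ and (iii) holds. Under (iii), $\eps$ maps the
kernel of $\Z\Gamma\to A$ into $p\Z$ for some prime $p$. So $\Lambda_A$ has the
trivial module $\Z/p\Z$ as a quotient. Since $\Lambda_A$ has a filtration whose
quotients are $\Gamma$-lattices in $S$, (i) follows.
\end{proof}

\begin{definition}\label{def:exponents}
A component with these properties is \emph{linked}. We put
\[
 \delta=\min\{d(A):A\text{ linked}\},\qquad
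 \beta=\max\{b(A):A\text{ linked},\ d(A)=\delta\}.
\]
\end{definition}

Condition (i) can be looked up in the decomposition matrices of $\Gamma$.
Multiplying together one element $\mu$ for each component that violates (iii),
we obtain
\begin{equation}\label{eq:mu}
 \mu\in\Z\Gamma\quad\text{with}\quad\eps(\mu)=1\quad\text{and}\quad
 \mu_A=0\text{ for every $A$ that is not linked.}
\end{equation}
As $\ones/|\Gamma|$ is not integral, linked components exist.

\section{Core points divide short vectors}\label{sec:divide}

For a component $A$ let
\[
 \DD_A=\{x\in\Lambda_A:\ 0<\norm{xy}\le7|\Gamma|^3
 \text{ for some }y\in\Lambda_A\}.
\]
This is the set of left divisors of finitely many non-zero elements of
$\Lambda_A$.

\begin{theorem}\label{thm:divide}
If $z\in\Z\Gamma\setminus\Z\ones$ is a core point, then $z_A\in\DD_A$ for some
linked component $A$.
\end{theorem}

Kronecker's approximation theorem is used in \cite{HRS} to construct core
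points. We use a quantitative form of it, due to H\aa stad, to restrict them.

\begin{theorem}[\cite{Hastad}]\label{thm:hastad}
Let $J$ be a subgroup of $\Z^n$ and
$X=\{\lambda\in\R^n:\langle\lambda,J\rangle\subseteq\Z\}$. For every
$x\notin X$ there is an $h\in J$ with $\langle x,h\rangle\notin\Z$ and
$\norm h\dist(x,X)\le6n^2+1$.
\end{theorem}

The original statement is for lattices of full rank. The general case follows by
projecting $x$ and $X$ to the span of $J$.

\begin{proof}[Proof of Theorem~\ref{thm:divide}]
Let $n=|\Gamma|$, $J=z\Z\Gamma+\Z\ones$ and $x=\ones/n$. For
$\lambda\in\R\Gamma$ put $\lambda^*=\sum\lambda_\gamma\gamma^{-1}$. Then
$\langle\lambda,z\gamma\rangle$ is the coefficient of $\gamma^{-1}$ in
$\lambda^*z$. So every $\lambda\in X$ has $\lambda^*z\in\Z\Gamma$ and
$\eps(\lambda)\in\Z$. If moreover $\norm{\lambda-x}<1/n$, then all coefficients
of $\lambda$ are positive and $\eps(\lambda)=1$. This would make $\lambda^*z$ an
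integral point of $\conv(\Gamma z)$ other than a vertex. Hence
$\dist(x,X)\ge1/n$.

Theorem~\ref{thm:hastad} now provides $h=zy+j\ones$, with $y\in\Z\Gamma$ and
$j\in\Z$, such that $\norm h\le7n^3$ and $\eps(h)/n\notin\Z$. If $h_A$ vanished
for all linked $A$, then \eqref{eq:mu} would give $\mu h=(\eps(h)/n)\ones$,
which is not integral. So $z_Ay_A=h_A\ne0$ for some linked $A$, and
$\norm{h_A}\le\norm h$.
\end{proof}

\section{Few divisors -- an upper bound for all transitive groups}
\label{sec:upper}

Our aim in this section is the following bound.

\begin{theorem}\label{thm:upper}
For every transitive group $\Gamma\le\mathcal S_n$,
\[
 N_\Gamma(R)\ll\sum_A R^{\,n-1-d(A)}(\log R)^{b(A)},
\]
where $A$ runs over the linked components whose simple module occurs in $\Q^n$.
\end{theorem}

We first count units and then divisors in a fixed component $A$. For
$x=(x_1,\dots,x_r)\in A_\R$ let $|x|$ be the largest operator norm of the
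matrices $x_v$. This norm is equivalent to $\norm{\cdot}$. Let $\Nr(x)$ be the
absolute value of the determinant of left multiplication by $x$ on $A_\R$. We
abbreviate
\[
 \sigma=\dim A-d(A)=rf\ell(\ell-1),\qquad V(T)=T^\sigma(\log T)^{r-1}.
\]

\subsection{Units}

Estimates like (i) and (ii) below are standard; see \cite{DRS,EM}, and
\cite{Roettger} for applications to group rings. We need (i) uniformly in $x$,
and in Section~\ref{sec:lower} the refinement (iii), so we include a proof. It
uses mixing in the manner of \cite{EM}.

\begin{lemma}\label{lem:units}
Fix a subgroup $U$ of finite index in the unit group of an order in $A$.
\begin{enumerate}
\item Uniformly for invertible $x\in A_\R$, with $\nu=\Nr(x)^{1/\dim A}$,
 \[\#\{u\in U:|xu|\le T\}\ll V(2+T/\nu).\]
\item $\#\{u\in U:|u|\le T\}\gg V(T)$.
\item If $m=\ell\ge2$ and $0\ne a\in S$ is fixed, then
 $\#\{u^{-1}a:u\in U,\ |u|\le T\}\gg V(T)$.
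\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=\SL_\ell(F)$. In terms of the singular values
$e^{t_1}\ge\dots\ge e^{t_\ell}$, where $\sum t_i=0$, its Haar measure has
density proportional to
\[
 \prod_{i<j}\sinh^f(t_i-t_j)\le\exp\Bigl(2f\sum_{i<\ell}(\ell-i)t_i\Bigr).
\]
So $\{g\in G:|g|\le T\}$ has volume $O(T^{f\ell(\ell-1)})$ for $T\ge1$. For
large $T$, the part on which the $\ell-1$ largest singular values exceed $T/2$
already has volume of this order.

(i) Up to a compact factor, the group $A^1=\{y\in A_\R:\Nr y=1\}$ is the product
of $G^r$ and the group of central elements $(e^{s_1},\dots,e^{s_r})$ with
$\sum s_v=0$. Integrating over $s_v\le\log T$ gives
$\vol\{y\in A^1:|y|\le T\}\ll V(T)$. Take a compact neighborhood $\Omega$ of $1$
in $A^1$ whose translates $u\Omega$, $u\in U$, are disjoint. For the units being
counted, the sets $\nu^{-1}xu\Omega\subset A^1$ are disjoint, have the volume of
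$\Omega$, and consist of elements of norm $O(T/\nu)$. This proves (i).

(ii) By Dirichlet's unit theorem, $U$ contains a free abelian group $Z$ of
central elements of rank $r-1$, and $\gg(\log T)^{r-1}$ elements $\eta\in Z$
satisfy $|\eta|\le T^{1/2}$. This settles the case $\ell=1$.

Let $\ell\ge2$. Then $U_1=U\cap G^r$ is an arithmetic subgroup of an almost
$\Q$-simple group, hence an irreducible lattice in $G^r$ \cite{BHC}. As $G^r$ is
connected and semisimple with finite center and no compact factor, its action on
$G^r/U_1$ is mixing by the theorems of Moore and Howe--Moore
\cite[Chapter~2]{Zimmer}. Fix a compact symmetric neighborhood $\Omega$ of $1$
in $G^r$ with $|\omega-1|\le2^{-\ell-1}$ for all $\omega\in\Omega$. By mixing,
$\sum_{u\in U_1}\vol(g\Omega\cap\Omega u)\gg1$ for all $g$ outside some compact
set. We integrate this over a set $B$ of such $g$. Only the elements
$u\in\Omega B\Omega$ contribute, each at most $\vol(\Omega)^2$. Thus
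\begin{equation}\label{eq:mixing}
 \#(U_1\cap\Omega B\Omega)\gg\vol B.
\end{equation}
Fix unit vectors $w_1,\dots,w_r\in F^\ell$. For $\eta$ as above put
$T_v=T/(4|\eta_v|)$ and
\[
 B_\eta=\bigl\{g\in G^r:\ |g_v|\le T_v\text{ and }
 \|g_v^{-1}w_v\|\ge2^{-\ell}T_v^{\ell-1}\text{ for all }v\bigr\}.
\]
If the $\ell-1$ largest singular values of $g_v$ exceed $T_v/2$, then
$|g_v^{-1}|\ge(T_v/2)^{\ell-1}$. In this case the second condition holds for a
fixed proportion of the left translates of $g_v$ under the maximal compact
subgroup. Since $\prod_v|\eta_v|=1$, we get $\vol B_\eta\gg T^\sigma$. Elements
of $B_\eta$ satisfy $|g_v^{-1}|\le T_v^{\ell-1}$, so by the choice of $\Omega$
every $g\in\Omega B_\eta\Omega$ has
\begin{equation}\label{eq:typical}
 |g_v|\le4T_v,\qquad \|g_v^{-1}w_v\|\asymp|g_v^{-1}|\asymp T_v^{\ell-1}.
\end{equation}
By \eqref{eq:mixing} there are $\gg V(T)$ pairs $(\eta,g)$ with
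$g\in U_1\cap\Omega B_\eta\Omega$. The products $u=\eta g$ satisfy $|u|\le T$,
and they are distinct because $Z\cap U_1=\{1\}$.

(iii) Here $S\otimes\R=(F^\ell)^r$, and no $a_v$ is zero because $Aa=S$. Take
$w_v=a_v/\norm{a_v}$ above. We show that $u^{-1}a$ determines $(\eta,g)$ up to
$O(1)$ choices. For $\eta$ this holds because the $v$-th part of $u^{-1}a$ has
length $\asymp T^{\ell-1}|\eta_v|^{-\ell}$. Now let $g,g'$ belong to the same
$\eta$ and satisfy $g^{-1}a=g'^{-1}a$. As $U_1$ is discrete, it suffices to
bound $g'g^{-1}$.

Put $x=g_v^{-1}w_v$. The map $g_v$ has real determinant $1$ and norm $O(T_v)$,
and it scales the line $xF$ by a factor $\asymp T_v^{1-\ell}$. By Hadamard's
inequality it stretches every vector of $(xF)^\perp$ by a factor $\gg T_v$. For
a unit vector $y$ write $g_v^{-1}y=x\alpha+x'$ with $x'\perp xF$. Then
$\alpha=O(1)$ by \eqref{eq:typical}. So $g_vx'=y-w_v\alpha$ is bounded, and
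$x'=O(1/T_v)$. Therefore $g'_vg_v^{-1}y=w_v\alpha+g_v'x'$ is bounded.
\end{proof}

\subsection{Divisors}

Fix a maximal order $\OO$ in $D$ and put $s=\dim_\Q D$. We view the columns
$\OO^m$ as a right $\OO$-module with standard basis $e_1,\dots,e_m$. The next
lemma is a variant of the classical count of sublattices by Hermite normal
forms.

\begin{lemma}\label{lem:sublattices}
Fix an integer $\kappa\ge1$. The number of submodules $M\subseteq\OO^m$ of index
at most $Y$ that contain $\kappa e_1$ is $O(Y^{m-1})$.
\end{lemma}

\begin{proof}
By Minkowski's theorem, a right ideal $I$ of finite index in $\OO$ contains an
element $x\neq0$ of length $O([\OO:I]^{1/s})$. Then $[I:x\OO]=O(1)$, so $x$
determines $I$ up to $O(1)$ choices. Thus $O(Y)$ right ideals have index at most
$Y$.

Let $M_j=M\cap(e_1\OO+\dots+e_j\OO)$. The $j$-th coordinates of its elements
form a right ideal $I_j$, say of index $Y_j$, and $M$ has index
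$Y_1\cdots Y_m$. Given $M_{j-1}$ and $I_j$, the module $M_j$ is determined by a
homomorphism $I_j\to\OO^{j-1}/M_{j-1}$. There are $Y_1\cdots Y_{j-1}$ of these,
as $I_j$ is locally principal \cite[\S18]{Reiner}. So each tuple of ideals
accounts for $\prod_jY_j^{m-j}$ submodules. The condition $\kappa\in I_1$ leaves
finitely many $I_1$, which finishes the case $m=1$. For $m\ge2$, summing over
$I_2$ first bounds the total by a constant times
\[
 Y^{m-1}\prod_{j=3}^m\sum_I[\OO:I]^{1-j},
\]
and these series converge.
\end{proof}

\begin{proposition}\label{prop:divisors}
$\#\{x\in\DD_A:|x|\le R\}\ll R^{\sigma}(\log R)^{b(A)}$.
\end{proposition}

\begin{proof}
After clearing denominators, it suffices to count the $x\in M_m(\OO)$ with
$|x|\le R$ for which $x\OO^m$ contains a fixed non-zero vector. Multiplying $x$
from the left by a fixed invertible matrix, we may take this vector to be
$\kappa e_1$ with an integer $\kappa\ge1$.

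We first count invertible $x$. If $M=x\OO^m$ has index $Y$, then
$\Nr(x)=Y^m\le R^{\dim A}$. The matrices with the same $M$ form the coset
$x\GL_m(\OO)$. By Lemma~\ref{lem:units}(i), at most $O(V(R)\,Y^{-m+m/\ell})$ of
them have norm at most $R$. By Lemma~\ref{lem:sublattices}, the indices between
$Y$ and $2Y$ therefore contribute
\[
 O\bigl(V(R)\,Y^{m/\ell-1}\bigr).
\]
We sum over $Y=1,2,4,\dots$. For $m<\ell$ the sum converges, for $m=1$ only
bounded $Y$ occur, and for $m=\ell\ge2$ there are $O(\log R)$ terms. In each
case we obtain the claimed bound.

Singular $x$ occur only for $m\ge2$. We show that the bound holds for the number
of \emph{all} singular $x\in M_m(\OO)$ with $|x|\le R$. (For $\OO=\Z$ an
asymptotic formula is due to Katznelson \cite{Katznelson}.) Adding a suitable
matrix unit to a singular matrix raises its rank by one, so it suffices to treat
rank $m-1$.

Let $W$ be the module of rows in $\OO^{1\times m}$ that lie in the left $D$-span
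of the rows of $x$. As a lattice, $W$ has covering radius $O(R)$ and covolume
$\gg1$. So $W'=\OO^{1\times m}/W$ is a lattice of rank $s$ and covolume
$c=O(1)$ in the quotient Euclidean space. By Minkowski's theorem it contains a
vector $\bar\varphi\neq0$ of length $O(c^{1/s})$. The sublattice
$\OO\bar\varphi$ has covolume $O(c)$ and thus bounded index. Hence
$\kappa'W'\subseteq\OO\bar\varphi$ for an integer $\kappa'\ge1$ independent of
$x$. We lift $\bar\varphi$ to a row $\varphi$ of length $O(R)$, making one such
choice for each $W$.

Let $u\in D^m$ be defined by $xu=0$ and $\varphi u=\kappa'$. For every row
$\psi\in\OO^{1\times m}$ we have $\kappa'\psi\in o\varphi+W$ with some
$o\in\OO$, and so $\psi u=o$. This shows $u\in\OO^m$. Choose $j$ with
$e_j\notin xD^m$ and put $x'=x+e_j\varphi$. A vector annihilated by $x'$ is
annihilated by both $x$ and $\varphi$, so $x'$ is invertible. Moreover
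$|x'|\ll R$ and $x'u=\kappa'e_j$. From $x'$ and $j$ we recover $u$, then $W$,
then $\varphi$, and finally $x$. The bound for invertible matrices thus
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi\colon\Z\Gamma\to\Z^n$ be the surjection $w\mapsto we_1$, and let
$\tau\in\Z\Gamma$ be the sum of the elements fixing the index $1$. If
$z=\pi(w)$, then $w\tau=\sum_\gamma z_{\gamma(1)}\gamma$. This vector arises
from $z$ by repeating coordinates equivariantly. So if $z\notin\Z\ones$ is a
core point, then $w\tau$ is a core point of the regular action outside
$\Z\ones$. By Theorem~\ref{thm:divide}, $w_A\tau_A\in\DD_A$ for some linked
$A$. Hence $w_A\in\DD_A$ and $\tau_A\ne0$. The latter means that the simple
module of $A$ occurs in $\Q^n$.

Each point counted by $N_\Gamma(R)$ has $\gg R^{|\Gamma|-n}$ preimages $w$ of
norm $O(R)$, all with $0\le\eps(w)<n$. Once $w_A$ is fixed,
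$O(R^{|\Gamma|-1-\dim A})$ such $w$ remain. Proposition~\ref{prop:divisors}
therefore yields
\[
 N_\Gamma(R)\,R^{|\Gamma|-n}\ll\sum_AR^{|\Gamma|-1-d(A)}(\log R)^{b(A)}.
 \qedhere
\]
\end{proof}

\section{Regular groups -- the bound is attained!}\label{sec:lower}

We now come to our main result.

\begin{theorem}\label{thm:main}
If $\Gamma$ is regular of degree $n\ge2$, then
$N_\Gamma(R)\asymp R^{\,n-1-\delta}(\log R)^\beta$. The core points with
coordinate sum $1$ alone have this order of growth.
\end{theorem}

Fix a linked component $A$. The construction has three steps. We prescribe part
of $z_A$ in such a way that only a subgroup $H$ can produce further integral
points. A sieve shows that, for a positive proportion of the remaining choices,
$H$ produces none. Then we spread the resulting core points with units.

\subsection{Reduction to a stabilizer}

Take $L$ and $a$ as in Lemma~\ref{lem:linked}(ii). We may assume that $a$ is a
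shortest vector of $a+L$ for some $\Gamma$-invariant inner product. Its
stabilizer $H$ is a proper subgroup, because $a\ne0$. Consider the left ideals
\[
 M_1=\{x\in\Z\Gamma:\eps(x)=0,\ xa=0\},\qquad
 M_2=\{x\in\Z\Gamma:\eps(x)=0,\ x_A=0\}.
\]
Their ranks are $n-1-\dim S$ and $n-1-\dim A$, and $M_2$ is a direct summand of
$M_1$ as an abelian group. Let $B(z)$ be the $|H|\times n$ matrix with rows
$\gamma z$, $\gamma\in H$. The following lemma adapts the minimal projection
argument of \cite[Proposition~24]{HRS}.

\begin{lemma}\label{lem:stabilizer}
If $z\in1+M_1$ and the maximal minors of $B(z)$ have greatest common divisor
$1$, then $z$ is a core point.
\end{lemma}

\begin{proof}
Let $y=\lambda z$ be an integral point of $\conv(\Gamma z)$. As $\eps(y)=1$, the
vector $ya$ lies in $a+L$ and is at least as long as $a$. But
$ya=\sum\lambda_\gamma\gamma a$ is a convex combination of vectors as long as
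$a$. By strict convexity, $\lambda$ is supported on one coset $\gamma_0H$. So
$\gamma_0^{-1}y\in\conv(Hz)$. The rows of $B(z)$ extend to a basis of $\Z^n$,
hence they are the only integral points in their convex hull.
\end{proof}

We regard these minors as integer polynomials in the coordinates of $z-1$ with
respect to a basis of $M_1$ or $M_2$. At $z=1$ one of them equals $\pm1$.

\begin{lemma}\label{lem:coprime}
For $i=1,2$, the maximal minors of $B(z)$ on $1+M_i$ have no non-constant common
factor.
\end{lemma}

\begin{proof}
We show that their common zero set in $1+M_i\otimes\C$ is empty or has
codimension at least two. A common zero $z$ is annihilated by a non-zero element
of $\C H$, and hence by a non-zero element $\lambda$ in the simple summand
belonging to some irreducible character $\psi$ of $H$. Since $\eps(z)=1$, the
character $\psi$ is non-trivial.

Let $t=[\Gamma:H]\ge2$ and $k=\psi(1)$. The $\psi$-isotypic part of $\C\Gamma$
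is the space of $k\times tk$ matrices with $H$ acting from the left, and the
matrix of $z$ must have rank less than $k$. Let $j$ be the multiplicity of
$\psi$ in the $H$-module $M_i\otimes\C$. In a suitable basis, the first $j$
columns of this matrix range over all $k\times j$ matrices as $z$ varies. If
$j\ge k+1$, the rank condition therefore has codimension at least
$j-k+1\ge2$.

The module $(\Z\Gamma/M_1)\otimes\C$ is a quotient of $\C[\Gamma/H]$. As $H$ has
at least two orbits on $\Gamma/H$, the multiplicity of $\psi$ there is at most
$t-2$. For $M_1$ this gives
\[
 j\ge tk-(t-2)=k+1+(t-1)(k-1)\ge k+1.
\]
For $M_2$ we have $j=tk\ge k+1$ unless $\psi$ occurs in $A\otimes\C$. If it does
occur, then $\lambda_A\ne0$. Since $z_A$ is the identity of $A$, the equation
$\lambda z=0$ is then impossible.
\end{proof}

\subsection{A sieve}

We need Ekedahl's sieve \cite{Ekedahl,Poonen} for boxes with unequal sides, and
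we include the short argument. An \emph{$R$-box} in $\Z^k$ is a set
$\{x:|x_i|\le R_i\text{ for all }i\}$ with $R^{1-1/(4k)}\le R_i\le R$. For a
finite set $\PP$ of polynomials, $\gcd\PP(x)$ is the greatest common divisor of
their values at $x$.

\begin{lemma}\label{lem:sieve}
Let $\PP\subset\Z[x_1,\dots,x_k]$ be a finite set of polynomials, not all zero,
without a non-constant common factor. The following hold in all $R$-boxes once
$R$ is large enough.
\begin{enumerate}
\item For each $\theta>0$ there is an integer $Q\ge1$, independent of $R$, such
 that $\gcd\PP(x)$ divides $Q$ for all but a proportion $\theta$ of the points.
\item If $\gcd\PP(0)=1$, then $\gcd\PP(x)=1$ for at least a fixed positive
 proportion of the points.
\end{enumerate}
\end{lemma}

\begin{proof}
If the ideal generated by $\PP$ contains a non-zero constant, then $\gcd\PP(x)$
divides it and is periodic, and both claims are clear. Otherwise choose two
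integer combinations $P,P'$ of $\PP$ that are coprime over $\Q$. After a
unimodular substitution, $P$ has constant leading coefficient as a polynomial in
$x_1$. The resultant $\rho(x_2,\dots,x_k)$ of $P$ and $P'$ is a non-zero element
of the ideal. So the number $\omega_p$ of common zeros of $\PP$ modulo a prime
$p$ is $O(p^{k-2})$.

Consider the points of norm $O(R)$ at which a prime $p>R^{1/2}$ divides
$\gcd\PP(x)$. Of these, $O(R^{k-1})$ have $\rho=0$. For each $(x_2,\dots,x_k)$
with $\rho\ne0$ there are $O(1)$ possible primes, and each allows $O(R^{1/2})$
values of $x_1$. This makes $O(R^{k-1/2})$ points, whereas an $R$-box has
$\gg R^{k-1/4}$. A prime $p\le R^{1/2}$ divides $\gcd\PP(x)$ for a proportion
$O(p^{-2})$ of the box. Hence the proportion of points at which $\gcd\PP(x)$ is
divisible by some prime above $p_0$ is $O(1/p_0)+o(1)$.

For each of the finitely many primes $p\le p_0$, the density of points with
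$p^j\mid P(x)$ tends to zero as $j\to\infty$. This gives (i). In (ii) we have
$\omega_p<p^k$ for all $p$, so $\prod_p(1-\omega_pp^{-k})>0$. The claim follows
from the Chinese remainder theorem on taking $p_0$ large.
\end{proof}

\subsection{Spreading core points by units}

Let $1_A$ be the identity of $A$ and put
\begin{equation}\label{eq:U}
 U=\{u\in\Lambda_A^\times:u-1_A\in\Z\Gamma\}.
\end{equation}
Since $A\cap\Z\Gamma$ is an ideal of finite index in $\Lambda_A$, this is a
subgroup of finite index in $\Lambda_A^\times$. For $u\in U$ the element
$\tilde u=1+(u-1_A)$ is a unit of $\Z\Gamma$. Passing from $z$ to $z\tilde u$
preserves core points, replaces $z_A$ by $z_Au$, and changes nothing else.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound it suffices to
find, for our linked component $A$, at least a constant times
$R^{n-1-d(A)}(\log R)^{b(A)}$ core points of norm $O(R)$ with coordinate sum
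$1$.

By Lemmas~\ref{lem:stabilizer}, \ref{lem:coprime} and \ref{lem:sieve}(ii), the
set $1+M_2$ contains $\gg R^{n-1-\dim A}$ core points $z$ of norm $O(R)$. By
Lemma~\ref{lem:units}(ii) there are $\gg V(R)$ units $u\in U$ with $|u|\le R$.
The products $z\tilde u$ are distinct because $(z\tilde u)_A=u$. This gives
$\gg R^{n-1-d(A)}(\log R)^{r-1}$ core points, which is enough unless
$m=\ell\ge2$.

Suppose now that $m=\ell\ge2$. Then $M_1$ has rank $k=n-1-d(A)$, and a basis of
$M_2$ extends to a basis of $M_1$ by $\sigma>0$ further vectors. Let $u\in U$
with $|u|\le R^{1/(4k)}$; note that $|u|\ge1$. Take the $R$-box in $M_1$ with
bounds $R$ on the coordinates of $M_2$ and $R/|u|$ on the other $\sigma$
coordinates. The same three lemmas yield $\gg R^k|u|^{-\sigma}$ core points $z$
with $z-1$ in this box, uniformly in $u$. We may require $z_A$ to be invertible,
since this only removes the zeros of a polynomial that does not vanish at
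$z=1$. As $|z_A|\ll R/|u|$, the core points $y=z\tilde u$ have norm $O(R)$.

From $z_Aa=a$ we get $y_A^{-1}a=u^{-1}a$. So units with different values of
$u^{-1}a$ give disjoint sets of core points. Choose one unit of least norm for
each value. By Lemma~\ref{lem:units}(iii) and partial summation, the total
number of core points obtained is
\[
 \gg R^k\sum_u|u|^{-\sigma}
 \gg R^k\int_{2}^{R^{1/(4k)}}\frac{V(T)}{T^{\sigma+1}}\,dT
 \gg R^{n-1-d(A)}(\log R)^r.\qedhere
\]
\end{proof}

\begin{example}
We derive the non-solvable entries of Table~\ref{tab:growth}, taking character
degrees and fields from \cite{Atlas}. If $\Gamma$ acts $2$-transitively on $t$
points, the sum-zero subspace of $\Q^t$ gives a component $M_{t-1}(\Q)$. It is
linked, as one sees from the lattice of integral sum-zero vectors and
$a=e_1-\frac1t\ones$. For $\mathcal S_5$, $\mathcal A_5$ and
$\mathrm{PSL}(2,7)$, the values $t=2,5,7$ give the least $d(A)$ among all
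components, and hence $\delta$.

The commutator subgroup of the Weyl group $W(E_7)$ has no proper subgroup of
index below $28$. Still $\delta=7$, because the non-trivial coset of the root
lattice $E_7$ in its dual is invariant. For the commutator subgroup of $W(E_8)$,
in contrast, the representation of degree $8$ is not linked: the group contains
$-1$, which rules out odd primes, and $E_8/2E_8$ is irreducible. The next
smallest representation is its exterior square, of degree $28$. This one is
linked, since $E_8/2E_8$ carries an invariant alternating form.
$\blacksquare$
\end{example}

\begin{remark}\label{rem:nonregular}
The lower bound does not extend to all transitive groups. The dihedral group of
degree four contains $(1\,3)$ and $(2\,4)$, so its core points satisfy
$|z_1-z_3|\le1$ and $|z_2-z_4|\le1$. Thus $N_\Gamma(R)\ll R$, while
Theorem~\ref{thm:upper} gives only $R^2$. We do not know the order of growth for
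non-regular groups in general.
\end{remark}

\section{Solvable groups -- an asymptotic formula}\label{sec:solvable}

For solvable groups the exponents depend on a single prime, and the order of
growth can be refined to a limit.

\begin{theorem}\label{thm:solvable}
Let $\Gamma$ be solvable and regular of degree $n\ge2$, and let $q$ be the least
prime dividing $|\Gamma/\Gamma'|$. Then there is a constant $c>0$ with
\[
 N_\Gamma(R)\sim c\,R^{\,n-q}(\log R)^{\lfloor q/2\rfloor-1}.
\]
\end{theorem}

We first identify the dominant components. Then we show that core points have a
density once such a component is prescribed.

\begin{lemma}\label{lem:solvable}
In this situation $\delta=q-1$. The linked components with $d(A)=\delta$ are the
cyclotomic fields $\Q(\zeta_q)$ coming from quotients of $\Gamma$ of order $q$.
In particular, $\beta=\lfloor q/2\rfloor-1$.
\end{lemma}

\begin{proof}
These fields have $d(A)=q-1$, $\ell=1$ and $r=\lfloor q/2\rfloor$. They are
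linked because $\Gamma$ acts trivially on $\Z[\zeta_q]/(1-\zeta_q)$.

Let $A$ be any component and $\bar\Gamma\ne1$ the image of $\Gamma$ in it. Then
$\bar\Gamma$ has a normal subgroup $K$ of prime index $p\ge q$. Let $P$ be a
Sylow $p$-subgroup of $\bar\Gamma$. The module $(F^\ell)^r$ is faithful of
dimension $d(A)$. Its character is rational, as $\ell$ copies of it form $A_\R$.
On $P$ this character contains a non-trivial irreducible character together with
its Galois conjugates, which are at least $p-1$ in number. So
$d(A)\ge p-1\ge q-1$.

If $d(A)=q-1$, then $p=q$ and the character is, on $P$, a full Galois orbit of
$q-1$ linear characters. So $P$ has order $q$ and no non-zero fixed vector, and
$q\nmid|K|$. Suppose that $A$ satisfies Lemma~\ref{lem:linked}(i) with the prime
$p'$. Then every subgroup of order prime to $p'$ has a non-zero fixed vector in
$S$, by averaging. Applied to $P$, this forces $p'=q$. Hence $K$ has a non-zero
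fixed vector. As $K$ is normal and $S$ is simple, $K=1$.
\end{proof}

Call a subset of $\Z^k$ \emph{almost periodic} if, for every $\theta>0$, it
agrees with a periodic set outside a set of upper density at most $\theta$. Such
sets are closed under finite Boolean operations, and they have a density in
large balls. To express lattice-freeness by finitely many conditions we use a
theorem of Lawrence, as was done for toric singularities by Borisov
\cite{Borisov} (see also \cite{NZ}).

\begin{theorem}[\cite{Lawrence}]\label{thm:lawrence}
Let $O\subseteq\R^k$ be open. Among the closed subgroups of $\R^k$ that contain
$\Z^k$ and miss $O$, there are finitely many maximal ones, and every other lies
in one of them.
\end{theorem}

\begin{lemma}\label{lem:density}
Let $z_0+M$ be a coset of a subgroup of $\Z\Gamma$ whose real affine hull
contains an invertible element of $\R\Gamma$. Then the core points form an
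almost periodic subset of $z_0+M$.
\end{lemma}

\begin{proof}
Identify $z_0+M$ with $\Z^k$. The non-invertible $z$ are zeros of a non-zero
polynomial, so they have density zero and we ignore them. For the other $z$ the
orbit polytope is a simplex. Its face given by $E\subseteq\Gamma$ has no
integral point in its relative interior exactly if the closed group
\[
 X_E(z)=\{\lambda\in\R^E:\lambda z\in\Z\Gamma,\ \eps(\lambda)\in\Z\}
\]
misses the open set of all $\lambda\in\R^E$ with positive coefficients and
$\eps(\lambda)<2$. By Theorem~\ref{thm:lawrence}, this means that $X_E(z)$ lies
in one of finitely many closed groups. Now $X_E(z)$ is dual to the column
lattice of the matrix $B_E(z)$ with rows $(\gamma z,1)$, $\gamma\in E$. So being
a core point is a finite Boolean combination of conditions of the form ``a fixed
$y\in\Z^E$ lies in the column lattice of $B_E(z)$''.

Since $B_E(z)$ has rank $|E|$, such a condition holds exactly if appending the
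column $y$ does not change the greatest common divisor of the maximal minors. As
sets of polynomials, write the minors before and after appending as $P\cdot\PP$
and $P'\cdot\PP'$, where $P$ and $P'$ are their greatest common divisors in
$\Z[x_1,\dots,x_k]$. Then $P'$ divides $P$, and the condition becomes
\[
 |(P/P')(x)|\cdot\gcd\PP(x)=\gcd\PP'(x).
\]
By Lemma~\ref{lem:sieve}(i), outside a set of arbitrarily small upper density
both greatest common divisors divide a fixed $Q$, and there they depend only on
$x$ modulo $Q$. If $P/P'$ is constant, the condition is therefore almost
periodic. Otherwise it has density zero, since $|(P/P')(x)|\le Q$ does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solvable}]
Let $r=\lfloor q/2\rfloor$. Call the components in Lemma~\ref{lem:solvable}
\emph{dominant}. All other linked components have $d(A)\ge q$. By
Theorem~\ref{thm:divide} and Proposition~\ref{prop:divisors}, all but
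$o(R^{n-q})$ of the non-zero points counted by $N_\Gamma(R)$ have $z_A\in\DD_A$
for some dominant $A$. Those for which this happens for two dominant components
number $O(R^{n-2q+1}(\log R)^{2r})=o(R^{n-q})$. The only core point with
coordinate sum $0$ is $0$, since the barycenter of its orbit is integral. So we
may fix a dominant $A$ and a coordinate sum $j$ with $0<j<n$.

Only finitely many ideals of $\Lambda_A$ contain a given non-zero element. Hence
$\DD_A$ is a finite union of orbits $xU$, with $U$ as in \eqref{eq:U}. Fix such
an $x$. The fiber $\{z\in\Z\Gamma:\eps(z)=j,\ z_A=x\}$ is empty or a coset of
$M_2$, which has rank $n-q$. In the second case Lemma~\ref{lem:density} applies,
because $j\neq0$ and $x$ is invertible in $A$. Let $z'$ be the part of $z$
orthogonal to $\ones$ and $A$. Then for some $c_1\ge0$ the fiber has
$(c_1+o(1))T^{n-q}$ core points with $\norm{z'}\le T$.

The map $z\mapsto z\tilde u$ takes these core points bijectively to those over
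$xu$, and it preserves $z'$. The condition $\dist(z\tilde u,\R\ones)\le R$ reads
$\norm{z'}^2\le R^2-\norm{xu}^2$. So each $u$ with $\norm{xu}\le R/\log R$
contributes $(c_1+o(1))R^{n-q}$ core points, uniformly in $u$, and each other
$u$ with $\norm{xu}\le R$ contributes $O(R^{n-q})$. By Dirichlet's unit theorem,
\[
 \#\{u\in U:\norm{xu}\le T\}\sim c_2(\log T)^{r-1}
\]
for some $c_2>0$. The right side is asymptotically the same for $T=R$ and for
$T=R/\log R$. The orbit $xU$ thus contributes
$(c_1c_2+o(1))R^{n-q}(\log R)^{r-1}$. Summing over the finitely many $A$, $j$
and $x$ proves the formula with some $c\ge0$, and $c>0$ by
Theorem~\ref{thm:main}.
\end{proof}

To finish, we compute the constant for the group from which we started.

\begin{example}
The components of $\Q\mathcal C_4$ are $\Q$ and $\Q(i)$, and both sets $\DD_A$
are finite. The second component contributes $O(R)$ core points. For the first,
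the pair $(s_0,s_1)=(z_1+z_3,\,z_2+z_4)$ takes finitely many values. Each value
defines a lattice plane parallel to the real span of $\Q(i)$.

If $s_0=s_1$, the orbit polytope is a square in one of these planes. If
$|s_0-s_1|\ge2$, it meets an intermediate plane in a rectangle. In both cases
the sides are proportional to $\|z_{\Q(i)}\|$, so only finitely many core points
arise. This leaves the pairs $(1,0)$, $(0,1)$, $(2,1)$ and $(1,2)$, which are
permuted transitively by $\mathcal C_4$ and $z\mapsto\ones-z$.

For $(1,0)$ the points are $(1+x,y,-x,-y)$, and asymptotically $\pi R^2/2$ of
them lie within distance $R$ of the fixed line. By \cite[Example~26]{HRS}, the
core points among them are those with $\gcd(2x+1,2y)=1$. These have density
$\prod_{p>2}(1-p^{-2})=8/\pi^2$. Altogether,
\[
 N_{\mathcal C_4}(R)\sim4\cdot\frac{8}{\pi^2}\cdot\frac{\pi R^2}{2}
 =\frac{16}{\pi}R^2.\qquad\blacksquare
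\]
\end{example}

\end{document}
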